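# Conservative Policy Iteration for Zero-Sum POSGs: A Counterexample and Two Short Convergence Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative policy iteration (CPI) plans in zero-sum partially observable stochastic games (zs-POSGs) by averaging the solutions of stage-wise linear programs. The main theorem of Escudie et al. (2026) states that it converges almost surely to the set of Nash equilibria. We show that this theorem is false, so it has no proof at full strength. In a four-stage game with binary actions, its hypotheses hold and the dual gap never falls below 3/4. We then prove two corrected statements. The unchanged algorithm converges when private information is shared with a one-step delay. With a different local backup, the same conservative recursion converges in every finite-horizon zs-POSG, for all the step sizes and noise of the original statement. Both proofs are elementary and stay in discrete time.

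## 1 Introduction

In a partially observable stochastic game, what a player should believe depends on how the opponent has been playing. Occupancy-state methods handle this dependence by planning over distributions of states and histories (Delage et al., 2023). Escudie et al. (2026) build a policy-iteration method on this representation. At each stage, a linear program (LP) finds a max–min decision rule for the current occupancy and the player's current continuation policy. The rule is then mixed into the policy, in the manner of Kakade & Langford (2002). Their Theorem 2 asserts convergence to the Nash equilibria. Its argument introduces a gradient flow, treats the dual gap as a Lyapunov function, and appeals to Benaïm et al. (2005).

There is an obstacle to any such argument. The LP lets the opponent deviate from the current stage onwards, but it freezes the opponent's past. A rule chosen against a frozen past can be exploitable. This is known from unsafe subgame solving (Burch et al., 2014) and from the non-correspondence problem of Sokota et al. (2023). The obstacle disappears when beliefs do not depend on policies, as under one-step delayed sharing (Nayyar et al., 2014).

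Best-response methods avoid the obstacle by letting the opponent revise its whole policy. CFR-BR (Johanson et al., 2012) and exploitability descent (Lockhart et al., 2019) improve each decision against such an opponent. The guarantee of Lockhart et al. concerns the best iterate. Last-iterate guarantees are known for regularised and optimistic methods (Perolat et al., 2021; Lee et al., 2021), which use other update rules.

This paper first shows that averaging and exploration do not remove the obstacle: **Theorem 2 of Escudie et al. (2026) is false** (Theorem 1). One must therefore restrict the games or change the backup, and we treat both options. Theorem 2 keeps the algorithm and assumes one-step delayed sharing. Theorem 3 keeps all games and replaces the LP.

The ingredients of Theorem 3 are known. Its backup is the projected step of Lockhart et al. (2019), with the step length and distance argument of Polyak (1969). Its averaging step follows Mann (1953). Its potential weights histories by equilibrium reach probabilities, as in Perolat et al. (2021). Combined, they reduce convergence to one quadratic inequality. No flow, differentiability assumption or limit-set theorem is needed. All proofs are in Appendix A.

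## 2 Preliminaries

**Definition 1.** A finite-horizon zs-POSG has two players, finite sets of states, actions and observations, an initial state distribution, and a horizon $T$. At stage $t=0,\dots,T-1$, the players choose a joint action $a_t$ and player $i$ earns $r^i(s_t,a_t)$, where $r^2=-r^1$. A kernel depending on $(s_t,a_t)$ then draws the next state, a public observation, and a private observation for each player.

A *history* $h$ of player $i$ lists that player's past actions and private observations, together with the public observations. We keep only histories that can occur, and regard the two players' histories as distinct. A profile $\pi=(\pi^1,\pi^2)$ assigns a distribution $\pi(h)$ over actions to each history. The set $\Pi$ of profiles is a finite product of simplices, equipped with the Euclidean norm. A profile is *fully mixed* if all its entries are positive.

Let $J_i$ be player $i$'s expected total reward, with that player's policy as first argument. The security values and the dual gap are
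$$
V_i(\pi^i)=\min_\beta J_i(\pi^i,\beta),\qquad d(\pi)=-V_1(\pi^1)-V_2(\pi^2).
$$
The minimax theorem for finite games with perfect recall states that $\max V_1+\max V_2=0$ (von Neumann, 1928; Kuhn, 1953). Hence the continuous function $d$ is non-negative, and its zero set is the non-empty compact set $\mathcal N$ of Nash equilibria. By compactness, $\operatorname{dist}(\pi^k,\mathcal N)\to0$ if and only if $d(\pi^k)\to0$.

### 2.1 The LP backup and the convergence claim

For a stage-$t$ decision rule $\sigma$ of player $i$, define
$$
Q^i_t(\sigma\mid\pi)=\min_{\beta_{\ge t}}J_i\big((\pi^i_{<t},\sigma,\pi^i_{>t}),\,(\pi^{-i}_{<t},\beta_{\ge t})\big). \tag{1}
$$
This is the objective maximised by the LP of Escudie et al. (2026, Theorem 6), plus the expected reward before stage $t$, which does not depend on $\sigma$. Their operator $\tilde F(\pi)$ selects a maximiser for each $i$ and $t$. Their continuous dynamics $F(\pi)$ consists of the gradients of (1) at $\sigma=\pi^i_t$.

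The claim concerns sequences in $\Pi$ that satisfy
$$
\pi^{k+1}=(1-\alpha_k)\pi^k+\alpha_k\sigma^k+U_{k+1},\qquad \alpha_k\in[0,1], \tag{2}
$$
with $\sigma^k=\tilde F(\pi^k)$. It assumes the Robbins–Monro conditions $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, and standard conditions on the noise and on the error between $\tilde F$ and $F$. It concludes that $\operatorname{dist}(\pi^k,\mathcal N)\to0$ almost surely.

The standard conditions are not listed there. The accompanying argument applies Proposition 1.3 of Benaïm et al. (2005) to $\dot\pi=F(\pi)$. The relevant noise condition, due to Kushner & Clark (1978), is that for every $\tau>0$,
$$
\lim_{n\to\infty}\ \sup\Big\{\Big\|\sum_{j=n}^{m-1}U_{j+1}\Big\| \;:\; m\ge n,\ \sum_{j=n}^{m-1}\alpha_j\le\tau\Big\}=0. \tag{N}
$$
The corresponding condition on the approximation error is
$$
e_k:=\sigma^k-\pi^k-F(\pi^k)\to0. \tag{E}
$$
Our counterexample also meets the stronger conditions $U\equiv0$ and $\sum\alpha_k\|e_k\|<\infty$.

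Condition (N) holds whenever $\sum U_k$ converges, and it survives the addition of $o(\alpha_k)$ terms to $U_{k+1}$. It therefore covers the usual case $U_{k+1}=\alpha_k\xi_{k+1}$, where the $\xi_k$ are martingale differences with bounded second moments. Indeed, $\sum\alpha_k^2<\infty$ makes the partial sums an $L^2$-bounded martingale, which converges almost surely.

The implemented algorithm explores by mixing with a fixed profile $u$, which we take to be uniform:
$$
\bar\pi^{k+1}=(1-\alpha_k)\bar\pi^k+\alpha_k\sigma^k,\qquad \pi^k=(1-\epsilon_k)\bar\pi^k+\epsilon_ku, \tag{3}
$$
where $\epsilon_k\in[0,1]$ and $\epsilon_k\to0$. This is (2) with $U_{k+1}=D_{k+1}-D_k+\alpha_kD_k$ and $D_k=\pi^k-\bar\pi^k\to0$. So (N) holds.

The implementation also treats the stages backwards and uses the updated continuation $\pi^{k+1}_{>t}$ in (1). We call this the *backward sweep*, and call $\sigma^k=\tilde F(\pi^k)$ the *simultaneous sweep*. Our results on the LP cover both.

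## 3 Scope of the LP Backup

### 3.1 A four-stage counterexample

Take $T=4$, actions $\{0,1\}$, and constant observations. Let $X_0,X_1$ be player 1's actions at stages 0 and 1. Let $X_2,X_3$ be player 2's actions at stages 2 and 3. The hidden state records the past actions. The only reward is paid at the last stage, when player 1 receives
$$
X_0X_1(1-2X_2)+3X_2X_3. \tag{4}
$$

**Theorem 1.** *Run (3) on the game (4) from $\bar\pi^0=u$, with either sweep, exact LP solutions, and ties resolved in favour of action 0. Let $0<\alpha_k\le\frac12$, $\sum\alpha_k=\infty$, and $\epsilon_{k+1}\ge\epsilon_k/2$. Then:*

1. *Every iterate is fully mixed, and every objective (1) met in the run is affine in $\sigma$.*
2. *Conditions (N) and (E) hold. If $\epsilon_k\equiv0$, then $U\equiv0$ and $\sum\alpha_k\|e_k\|<\infty$.*
3. *The dual gap satisfies $d(\pi^k)\ge\frac34$ for every $k$, and $d(\pi^k)\to1$.*

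The Robbins–Monro steps $\alpha_k=1/(k+2)$ are admissible, with $\epsilon_k=0$ or $\epsilon_k=1/(k+1)$. The claim thus fails both with and without exploration. Ties arise only at decisions that do not affect (4).

The mechanism is as follows. Player 1 abandons the attack $X_0X_1=1$ because its backup anticipates the defence $X_2=1$. Player 2 abandons the defence because its backup takes the rarity of the attack as given. In the limit, the attack would succeed.

The limit profile has $F=0$ and $d=1$. It is a rest point of the flow outside $\mathcal N$. This locates the error in the original argument: the convergence of the flow (Escudie et al., 2026, Appendix B, Theorem 7) also fails.

Another choice of step sizes or noise cannot make the LP backup work in general. Its solutions do not determine the equilibria. The next statement is a parametric form of the non-correspondence problem.

**Proposition 1.** *There are two-stage games $\mathcal M_\theta$, $\theta\in(-1,1)$, with a common policy space, whose LP solution sets coincide at every profile. No sequence of profiles converges to the equilibrium sets of two of these games.*

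A run of (2) in one of these games is thus a valid run in all of them, and it succeeds in at most one.

### 3.2 Games with delayed sharing

**Definition 2.** A zs-POSG has *one-step delayed sharing* if the public history at stage $t$ determines both players' actions and private observations at all stages before $t$.

The state may stay hidden, and the current observations may stay private. The class includes finite-horizon Markov games with observed actions.

**Theorem 2.** *Consider a game with one-step delayed sharing. Let fully mixed profiles $\pi^k$ satisfy (2), where $\sigma^k$ consists of arbitrary LP solutions from either sweep. If $\sum\alpha_k=\infty$ and (N) holds almost surely, then $\operatorname{dist}(\pi^k,\mathcal N)\to0$ almost surely.*

This covers the original algorithm (3) with any positive $\epsilon_k\to0$. Condition (E) is not needed.

## 4 Conservative Policy Iteration in General Games

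We now keep the recursion (2) and change the backup. The opponent is allowed to revise its past as well as its future.

### 4.1 Local policy improvement

Fix a profile $\pi$ and a player $i$. Let $\beta^{-i}$ be any best response to $\pi^i$. For a stage-$t$ history $h$ of player $i$, set
$$
\rho(h,a)=\mathbb E\big[\mathbf 1\{h\text{ occurs}\}\,r^i(s_t,a_t)\big],
$$
where the opponent follows $\beta^{-i}$ and player $i$ plays the actions recorded in $h$, followed by $a$. Let $\operatorname{ch}(h,a)$ be the set of next-stage histories of player $i$ that extend $(h,a)$. It is empty at the last stage. One backward pass gives the counterfactual action values (Zinkevich et al., 2007):
$$
q(h,a)=\rho(h,a)+\sum_{h'\in\operatorname{ch}(h,a)}\langle\pi(h'),q(h')\rangle. \tag{5}
$$
Collect both players' values in one vector $q$. Its entries are polynomials in the policies. So there is a constant $L>0$, depending only on the game, with $\|q\|^2\le L$.

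**Definition 3.** The *best-response backup* is
$$
G(\pi)(h)=\operatorname{proj}\big(\pi(h)+\gamma\,q(h)\big),\qquad \gamma=d(\pi)/\|q\|^2,
$$
where $\operatorname{proj}$ is the Euclidean projection onto the action simplex. If $q=0$, take $\gamma=0$.

For a profile $\mu$, let $\kappa_\mu(h)\in[0,1]$ be the product of the probabilities that $\mu$ assigns to the player's own actions recorded in $h$. Define the seminorm
$$
\|y\|_\mu^2=\sum_h\kappa_\mu(h)\,\|y(h)\|^2,
$$
where the sum covers both players. The backup moves towards each equilibrium in that equilibrium's own seminorm.

**Proposition 2.** *For every $\pi\in\Pi$, every $\mu\in\mathcal N$, and every choice of best responses,*
$$
\|G(\pi)-\mu\|_\mu^2\le\|\pi-\mu\|_\mu^2-d(\pi)^2/L.
$$

### 4.2 Algorithm and convergence

> **Algorithm 1: CPI with the best-response backup.** For $k=0,1,\dots$:
> 1. Compute a best response to each player's policy in $\pi^k$. This also gives $d(\pi^k)$.
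> 2. Compute $q$ by (5).
> 3. Set $\sigma^k=G(\pi^k)$.
> 4. Average and explore by (3).

Step 1 is the fixed-policy evaluation that CPI already performs. Steps 2 and 3 replace its LPs.

**Theorem 3.** *In any finite-horizon zs-POSG, let $\pi^k\in\Pi$ satisfy (2) with $\sum\alpha_k=\infty$. Suppose that, almost surely, (N) holds and $\sigma^k-G(\pi^k)\to0$. Then $\operatorname{dist}(\pi^k,\mathcal N)\to0$ almost surely.*

This is the original claim with $G$ as the backup and $G(\pi)-\pi$ as the field in (E). It applies to the last iterate. It requires neither exploration nor uniqueness of equilibria or best responses. Square-summable steps are needed only to obtain (N) for martingale noise.

## 5 Conclusion

The LP backup does not guarantee convergence of CPI, because it ignores deviations at earlier stages. Under one-step delayed sharing this omission is harmless, and backward induction proves convergence. In general games, a backup against a full best response restores the guarantee through one quadratic inequality.

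Neither positive result is the original statement, since one restricts the games and the other changes the operator. We have not characterised all games in which the LP backup converges, and we have not tested the new backup empirically. The counterexample does not affect the value-structure results or the reported experiments of Escudie et al. (2026).

## A Proofs

### A.1 Proof of Theorem 1

**The local objectives.** Consider a profile whose decision rules ignore the history. Write $p_t=\mathbb P(X_t=1)$.

In player 1's backups at stages 0 and 1, the opponent is free to choose $(X_2,X_3)$. The choice $(1,0)$ minimises (4) whatever $X_0$ and $X_1$ are. So the objective is $-\mathbb E[X_0X_1]$.

In player 2's backups at stages 2 and 3, the opponent's remaining actions are irrelevant. The two players' actions are independent. So the objective is
$$
-p_0p_1+2p_0p_1\,\mathbb E[X_2]-3\,\mathbb E[X_2X_3].
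$$

In the other four backups, $\sigma$ does not affect the law of $(X_0,\dots,X_3)$. So the objective is constant.

Every objective is therefore affine in the coordinates $\sigma(1\mid h)$, with the following coefficients.

| Player, stage | Coefficient of $\sigma(1\mid h)$ |
|---|---|
| $1,\ 0$ | $-p_1$ |
| $1,\ 1$ | $-\mathbb P(h)\,\mathbf 1\{X_0=1\text{ in }h\}$ |
| $2,\ 2$ | $-\mathbb P(h)\,(3p_3-2p_0p_1)$ |
| $2,\ 3$ | $-3\,\mathbb P(h)\,\mathbf 1\{X_2=1\text{ in }h\}$ |
| otherwise | $0$ |

**The iterates.** Define
$$
\bar\lambda_0=\tfrac12,\qquad \bar\lambda_{k+1}=(1-\alpha_k)\bar\lambda_k,\qquad \lambda_k=\bar\lambda_k+\epsilon_k\big(\tfrac12-\bar\lambda_k\big).
$$
Then $0<\lambda_k\le\frac12$ and $\lambda_k\to0$. Since $\bar\lambda_k/2\le\bar\lambda_{k+1}\le\bar\lambda_k$ and $\epsilon_{k+1}\ge\epsilon_k/2$, we also have $\lambda_{k+1}\ge\lambda_k/2$.

We show by induction that $\bar\pi^k$ and $\pi^k$ play action 1 with probabilities $\bar\lambda_k$ and $\lambda_k$ at every history. This holds for $k=0$. Assume it for $k$, and treat the stages in decreasing order. In each backup, the earlier stages use $\lambda_k$. The later stages use $\lambda_k$ or $\lambda_{k+1}$, according to the sweep. The table therefore applies, and at stage 2,
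$$
3p_3-2p_0p_1\ge\tfrac32\lambda_k-2\lambda_k^2\ge\tfrac12\lambda_k>0.
$$
All coefficients are non-positive, so the LP returns action 0 at every history. By (3), the stage is updated to $\bar\lambda_{k+1}$ and $\lambda_{k+1}$. This completes the induction and proves item 1.

**The hypotheses.** Condition (N) holds for every run of (3). The coordinates of $F(\pi^k)$ are the table entries with all $p_t=\lambda_k$. Each has absolute value at most $3\lambda_k$, because $\mathbb P(h)\le\lambda_k$ whenever one of the indicators is non-zero. The coordinates of $\sigma^k-\pi^k$ equal $-\lambda_k$. Both terms of $e_k$ are thus $O(\lambda_k)$, and (E) holds. If $\epsilon_k\equiv0$, then $U\equiv0$ and
$$
\sum_k\alpha_k\lambda_k=\sum_k(\lambda_k-\lambda_{k+1})=\tfrac12.
$$
This proves item 2.

**The gap.** The best response $(X_2,X_3)=(1,0)$ gives $V_1=-\lambda_k^2$. Since $\lambda_k\le\frac12$, the choice $X_0=X_1=1$ is a best response for player 1. It gives $V_2=-(1-2\lambda_k)-3\lambda_k^2$. Hence
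$$
d(\pi^k)=1-2\lambda_k+4\lambda_k^2=\tfrac34+\big(2\lambda_k-\tfrac12\big)^2,
$$
which proves item 3. ∎

### A.2 Proof of Proposition 1

Take $T=2$, actions $\pm1$, and constant observations. Let $X$ be player 1's first action. Let $W$ and $Y$ be player 2's first and second actions. In $\mathcal M_\theta$, player 1 receives $X(Y-\theta)-2W$. Write $x,w,y$ for the means of these actions. The four objectives are as follows.

- $Q^1_0=-|x|-\theta x-2$ is maximised only at $x=0$.
- $Q^1_1$ does not depend on the decision rule.
- $Q^2_0=2w-|y-\theta|$. For a fixed second-stage rule, $y$ is affine in $w$ with slope in $[-1,1]$. So the only maximiser is $w=1$.
- $Q^2_1=-xy+\theta x+2w$, with $x$ and $w$ fixed. Here $\theta$ enters only through an additive constant.

No set of maximisers depends on $\theta$. On the other hand,
$$
d=(|x|+\theta x)+2(1-w)+|y-\theta|\ge|y-\theta|.
$$
Convergence to the equilibria of $\mathcal M_\theta$ therefore forces $y\to\theta$. This can hold for at most one $\theta$. ∎

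### A.3 Two facts about averaging

Both lemmas are standard, and we include their proofs. From here on, we fix a sample path on which the almost-sure hypotheses hold. Throughout, $\alpha_k\in[0,1]$ and $\sum\alpha_k=\infty$.

**Lemma 1.** *Assume (2) and (N), with $\sigma^k\in\Pi$. Define $\nu^0=\pi^0$ and $\nu^{k+1}=(1-\alpha_k)\nu^k+\alpha_k\sigma^k$. Then $\nu^k\in\Pi$ and $\pi^k-\nu^k\to0$.*

*Proof.* Convexity gives $\nu^k\in\Pi$. The difference $D_k=\pi^k-\nu^k$ satisfies $D_{k+1}=(1-\alpha_k)D_k+U_{k+1}$.

Cut the indices into consecutive blocks whose step sizes sum to a number in $[1,2]$. On a block $[n,n')$, put $S_m=\sum_{j=n}^{m-1}U_{j+1}$ and $\delta=\max_{n\le m\le n'}\|S_m\|$. Then
$$
D_{m+1}-S_{m+1}=(1-\alpha_m)(D_m-S_m)-\alpha_mS_m.
$$
By induction, $\|D_m-S_m\|\le\|D_n\|\prod_{j=n}^{m-1}(1-\alpha_j)+\delta$. Hence $\|D_m\|\le\|D_n\|+2\delta$ within the block, and $\|D_{n'}\|\le e^{-1}\|D_n\|+2\delta$. By (N), $\delta\to0$ along the blocks. So $D_k\to0$. ∎

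**Lemma 2.** *Let $\phi_k,c_k\ge0$ satisfy $\phi_{k+1}\le\phi_k-\alpha_k(c_k-\eta_k)$ with $\eta_k\to0$. Suppose that for every $\varepsilon>0$ there is $\delta>0$ such that $\phi_k\ge\varepsilon$ implies $c_k\ge\delta$. Then $\phi_k\to0$.*

*Proof.* Fix $\varepsilon$ and its $\delta$. Consider only $k$ so large that $\eta_k\le\min(\varepsilon,\delta/2)$. While $\phi_k\ge\varepsilon$, the sequence drops by at least $\alpha_k\delta/2$ per step, so it eventually falls below $\varepsilon$. It can rise only from below $\varepsilon$, and then by at most $\varepsilon$. Hence it stays below $2\varepsilon$ from that time on. ∎

### A.4 Proof of Theorem 2

**Decomposition.** Let $\omega$ be a possible public history at stage $t$. The probability of a play up to stage $t$ is a product of model factors and policy factors. By Definition 2, the policy factors are the same for all plays consistent with $\omega$. They cancel on conditioning. So the law of the state and both private histories given $\omega$ does not depend on the policies.

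Fix a player $i$. For decision rules $\sigma,\beta$ at $\omega$ and a function $f$ of the next public history $\omega'$, set
$$
B_\omega(\sigma;f)=\min_\beta\ \mathbb E\big[r^i(s_t,a_t)+f(\omega')\mid\omega,\sigma,\beta\big].
$$
The expectation is bilinear in $(\sigma,\beta)$. So $B_\omega$ is concave and continuous in $\sigma$. It is also monotone in $f$, and 1-Lipschitz in $f$ for the supremum norm. With zero terminal values, define
$$
v^\pi(\omega)=B_\omega(\pi^i_t;v^\pi),\qquad v^*(\omega)=\max_\sigma B_\omega(\sigma;v^*).
$$
Monotonicity gives $v^\pi\le v^*$.

The opponent chooses its rules at different public histories independently. By backward induction, $v^\pi(\omega)$ is thus the worst-case return of $\pi^i$ from $\omega$, and one opponent policy attains it at every $\omega$. Hence $V_i(\pi^i)=v^\pi(\varnothing)$ and
$$
Q^i_t(\sigma\mid\pi)=\text{const}+\sum_\omega\mathbb P_\pi(\omega)\,B_\omega(\sigma;v^\pi).
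$$
The summands involve disjoint coordinates of $\sigma$. For a fully mixed profile, their weights are positive. An LP solution therefore maximises each summand.

**Induction.** We show that $v^{\pi^k}(\omega)\to v^*(\omega)$ for every $\omega$, by backward induction on its stage $t$. The case $t=T$ is trivial. Assume the claim at stage $t+1$, and put
$$
g(\pi)=v^*(\omega)-B_\omega(\pi^i_t;v^*).
$$
This function is continuous and convex, with minimum zero.

In either sweep, the rule of $\sigma^k$ at $\omega$ maximises $B_\omega(\cdot\,;f_k)$, where $f_k$ is $v^{\pi^k}$ or $v^{\pi^{k+1}}$. By the induction hypothesis, these objectives converge uniformly to $B_\omega(\cdot\,;v^*)$. So $g(\sigma^k)\to0$. With $\nu^k$ from Lemma 1, convexity gives
$$
g(\nu^{k+1})\le(1-\alpha_k)g(\nu^k)+\alpha_kg(\sigma^k).
$$
Lemma 2, with $\phi_k=c_k=g(\nu^k)$, gives $g(\nu^k)\to0$. Then $g(\pi^k)\to0$ by Lemma 1 and uniform continuity. The induction hypothesis also gives $v^*(\omega)-v^{\pi^k}(\omega)=g(\pi^k)+o(1)$. This proves the claim at stage $t$.

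At the root, $V_i(\pi^{i,k})$ tends to $v^*(\varnothing)$, which is an upper bound on $V_i$. So it tends to $\max V_i$. This holds for both players, and thus $d(\pi^k)\to0$. ∎

### A.5 Proof of Proposition 2

We first derive the performance-difference identity (cf. Kakade & Langford, 2002; Zinkevich et al., 2007). Fix $i$, let sums range over that player's histories, and put $v(h)=\langle\pi(h),q(h)\rangle$. For any profile $\mu$, factoring out player $i$'s action probabilities gives
$$
J_i(\mu^i,\beta^{-i})=\sum_{h,a}\kappa_\mu(h)\,\mu(a\mid h)\,\rho(h,a).
$$
Substitute for $\rho$ from (5). Each non-empty history $h'$ lies in exactly one set $\operatorname{ch}(h,a)$, and then $\kappa_\mu(h')=\kappa_\mu(h)\mu(a\mid h)$. Hence
$$
\begin{aligned}
J_i(\mu^i,\beta^{-i})
&=\sum_h\kappa_\mu(h)\langle\mu(h),q(h)\rangle-\sum_{h\ne\varnothing}\kappa_\mu(h)v(h)\\
&=v(\varnothing)+\sum_h\kappa_\mu(h)\langle\mu(h)-\pi(h),q(h)\rangle.
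\end{aligned}
$$
Taking $\mu=\pi$ shows that $v(\varnothing)=J_i(\pi^i,\beta^{-i})=V_i(\pi^i)$.

Now take $\mu\in\mathcal N$ and add the identities for the two players. Since $J_i(\mu^i,\beta^{-i})\ge V_i(\mu^i)$ and $V_1(\mu^1)+V_2(\mu^2)=0$, we obtain
$$
\sum_h\kappa_\mu(h)\langle\mu(h)-\pi(h),q(h)\rangle\ge d(\pi), \tag{6}
$$
where the sum now covers both players.

If $q=0$, then $G(\pi)=\pi$ and (6) gives $d(\pi)=0$, so the claim holds. Otherwise, use the fact that projection onto a simplex does not increase the distance to its point $\mu(h)$. With (6) and $\kappa_\mu\le1$, this gives
$$
\begin{aligned}
\|G(\pi)-\mu\|_\mu^2
&\le\|\pi+\gamma q-\mu\|_\mu^2\\
&\le\|\pi-\mu\|_\mu^2-2\gamma\,d(\pi)+\gamma^2\|q\|^2\\
&=\|\pi-\mu\|_\mu^2-d(\pi)^2/\|q\|^2.
\end{aligned}
$$
Finally, $\|q\|^2\le L$. ∎

### A.6 Proof of Theorem 3

Absorb the $o(\alpha_k)$ term $\alpha_k(\sigma^k-G(\pi^k))$ into $U_{k+1}$. This preserves (N), so we may assume $\sigma^k=G(\pi^k)$. Let $\nu^k$ be as in Lemma 1, and define
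$$
\Phi(\pi)=\min_{\mu\in\mathcal N}\|\pi-\mu\|_\mu^2.
$$
The map $(\pi,\mu)\mapsto\|\pi-\mu\|_\mu^2$ is uniformly continuous on the compact set $\Pi\times\mathcal N$. So the minimum is attained and $\Phi$ is continuous. Moreover, $\Phi$ vanishes on $\mathcal N$, and Proposition 2 implies $d^2\le L\Phi$.

Let $\mu$ attain $\Phi(\nu^k)$. Convexity of $\|\cdot\|_\mu^2$ and Proposition 2 give
$$
\begin{aligned}
\Phi(\nu^{k+1})
&\le(1-\alpha_k)\Phi(\nu^k)+\alpha_k\big(\|\pi^k-\mu\|_\mu^2-d(\pi^k)^2/L\big)\\
&=\Phi(\nu^k)-\alpha_k\big(d(\nu^k)^2/L-\eta_k\big).
\end{aligned}
$$
Here $\eta_k\to0$, by uniform continuity and $\pi^k-\nu^k\to0$.

For each $\varepsilon>0$, the compact set $\{\Phi\ge\varepsilon\}$ is disjoint from $\mathcal N$, so $d$ is bounded away from zero on it. Lemma 2 gives $\Phi(\nu^k)\to0$. Hence $d(\nu^k)\to0$, and so $d(\pi^k)\to0$. ∎
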